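# Testing Every Factor in Adaptively Sampled Data: The Price of Randomizing Factors Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** To run their adaptive randomization test (ART) on all $d$ factors of an experiment, Ham and Qiu (2022) randomize each factor separately, letting it see only its own past and the past responses. We ask how much evidence such an experiment can produce against all $d$ null hypotheses. We show that the best common exponent of the $p$-values is a channel capacity, which for $d=2$ is that of Shannon's two-way channel. Adapting can therefore help even when the response distribution is known. We then compute the exponent for large $d$ in two models. In the normal means model, adapting beats the best non-adaptive separate randomization by a factor tending to $e$. In a logistic conjoint model with $K$ fixed effect values per factor, the best exponent has order $d^{-1/2}$ without adapting and equals $(2+o(1))\log K/\log_2 d$ with adapting. Joint randomization attains order one. Separate randomization thus costs a factor of order $\log d$ in sample size, whatever the adaptive procedure and test statistic. The cost disappears when the effects are much smaller than $(\log d)^{-1/2}$.

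## 1 Introduction

A factorial experiment is seldom run for the sake of one factor. A conjoint survey may vary a dozen attributes of a candidate, and the analyst wants a $p$-value for each. Ham and Qiu (2022, Section 2.4) obtain all of these from one adaptive experiment under their Assumption 2, which forbids any factor from looking at the levels of another. They establish validity under this assumption but do not study its effect on power. We ask what it costs, and how much of the cost adapting can recover.

Suppose the response is a saturating function of a sum of effects. One factor is then visible only when the others nearly cancel, and independent randomization makes this rare. We could fix the other factors, but a randomization test has no power for a factor that was not randomized. The factors must coordinate while remaining random, and Assumption 2 lets them do so only through the response.

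### 1.1 Contributions and Overview

We measure evidence by the largest $R$ for which all $d$ $p$-values can be made about $e^{-nR}$ with $n$ samples. We compare three optima:

- $R_{\rm non}$, for the ART under Assumption 2 without adapting;
- $R_{\rm adap}$, for the ART under Assumption 2;
- $R_{\rm free}$, for any sampling procedure and any valid tests.

Section 2 gives a formula for each. Sections 3 and 4 evaluate them as $d\to\infty$ in many-factor versions of the two models of Ham and Qiu. The table previews the results.

| Model | $R_{\rm non}$ | $R_{\rm adap}$ | $R_{\rm free}$ |
|---|---|---|---|
| Normal means, signal $h$ | $\sim h^2/(2ed)$ | $\sim h^2/(2d)$ | $\sim h^2/(2d)$ |
| Logistic, effect size $b\ge d^{-1/2}$, $b^2\log d\to0$ | $\asymp b/\sqrt d$ | $\sim b^2/8$ | $\sim b^2/8$ |
| Logistic, $b$ bounded, $b^2\log d\to\infty$ | $\asymp b/\sqrt d$ | $\sim 2\log K/\log_2d$ | $\asymp b^2$ |

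The main result is the last row, which rests on a finite-sample bound for every adaptive procedure satisfying Assumption 2. Section 5 concludes, and the proofs are in the appendices.

### 1.2 Related Works and Setting

For a single hypothesis, the conditional randomization test (CRT) of Candès et al. (2018) is well understood at a fixed alternative. Katsevich and Ramdas (2022) show that the likelihood is its most powerful statistic. Grünwald, Henzi and Lardy (2022) identify conditional mutual information as the optimal growth rate of evidence. Our formula for $R_{\rm free}$ combines these ideas with the argument of Chernoff (1959) and serves only as a benchmark. Nair and Janson (2023) extend randomization tests to adaptive procedures that the ART excludes, and assess power by simulation. We know of no earlier analysis of power under Assumption 2.

Shannon (1961) introduced the two-way channel, with an inner bound, an outer bound and a limiting expression for its capacity. For the binary multiplying channel, the capacity lies strictly between the two bounds (Schalkwijk, 1983; Hekstra and Willems, 1989); see arXiv:2612.48512 for recent work. Cheng and Devroye (2012) exhibit unbounded gains from adaptation in a different network, the two-way Gaussian interference channel. In communication terms, Section 4 finds the first-order capacity of a many-terminal channel with a common output, and this capacity is an unbounded factor away from both Shannon bounds. We know of no earlier example of this.

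Our upper bound uses two ideas of Hekstra and Willems. Dependence between terminals must be produced before it is spent, and an auxiliary output can force it to be spent. Sula, Gastpar and Kramer (2020) use the first idea with many users. The auxiliary output we choose, and the anti-concentration argument that makes the bound sharp, appear to be new.

Logarithms are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence.

### 1.3 The Adaptive Randomization Test (ART)

At time $t=1,\dots,n$ the experimenter chooses $X_t=(X_t^1,\dots,X_t^d)$, where each factor has finitely many levels. Given $X_t$ and the past, the response $Y_t$ has density $f(\cdot\mid X_t)$. The hypothesis $H_0^j$ says that $f(\cdot\mid x)$ does not depend on $x^j$. We keep the original number of the following assumption.

**Assumption 2** (Separate randomization). The conditional law of $X_t$ given the past has the form
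$$\prod_{j=1}^d a_{t,j}\big(x_t^j\mid x^j_{1:t-1},\,y_{1:t-1}\big).$$

Such a procedure is *non-adaptive* if the kernels $a_{t,j}$ ignore the responses.

To test $H_0^j$, the ART fixes $\mathbf Y$ and the other factors $\mathbf X^{-j}$, and draws $\tilde{\mathbf X}^j$ by rerunning the kernels $a_{t,j}$. For a statistic $T_j$, its $p$-value is
$$p_j=\mathbb P\big(T_j(\tilde{\mathbf X}^j,\mathbf X^{-j},\mathbf Y)\ge T_j(\mathbf X^j,\mathbf X^{-j},\mathbf Y)\ \big|\ \mathbf X,\mathbf Y\big).$$
This is the limit of infinitely many resamples, which Ham and Qiu also use in their power analysis. Our upper bounds apply equally to Monte Carlo $p$-values.

## 2 Methodology

### 2.1 Seeds and Exponents

Assumption 2 holds exactly when the procedure can be written as
$$X_t^j=\varphi_{t,j}(M_j,Y_{1:t-1})$$
with independent random *seeds* $M_1,\dots,M_d$. In one direction, take $M_j$ to be the random numbers used by factor $j$. In the other, conditioning on the past only restricts each $M_j$ to the values consistent with $(x^j_{1:t-1},y_{1:t-1})$, so the kernel factorizes.

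Resampling factor $j$ means redrawing $M_j$ with $\mathbf Y$ fixed. If the response takes finitely many values, we may take $M_j$ to be finite-valued, namely the table of levels that factor $j$ would use after each response history.

**Definition 2.1** (Simultaneous exponent). The exponent of a class of procedures and tests at $f$ is the supremum of all $r\ge0$ such that some sequence in the class, indexed by the sample size $n$, satisfies
$$\mathbb P_f\Big(\max_j p_j\le e^{-nr}\Big)\to1 .$$

This defines $R_{\rm non}\le R_{\rm adap}\le R_{\rm free}$. Their ratios are Bahadur efficiencies, that is, limiting ratios of sample sizes as the level tends to zero. Procedures and statistics may depend on $f$, so $R_{\rm non}$ is an oracle benchmark.

### 2.2 Characterizing the Exponents

For a law $\pi$ of a single $X$, and for a procedure $A$ of length $|A|$ satisfying Assumption 2, put
$$\iota_j(\pi)=I_\pi(X^j;Y\mid X^{-j}),\qquad I_j(A)=I(M_j;\mathbf Y\mid M_{-j}).$$

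**Theorem 2.1** (The three exponents). For every $f$,
$$R_{\rm non}=\max_\nu\min_j\int\iota_j\,d\nu,\qquad R_{\rm adap}=\sup_A\min_j\frac{I_j(A)}{|A|},\qquad R_{\rm free}=\max_\pi\min_j\iota_j(\pi),$$
where $\nu$ ranges over probability measures on the set of product laws. The likelihood statistic suffices for each exponent, and $R_{\rm free}$ is attained by the CRT with *iid* sampling from $\pi$.

**Remark 1.** For $d=2$ and a finite response set, consider the two-way channel in which both terminals observe $Y$. The three expressions are Shannon's inner bound, his limiting expression for capacity (1961, Section 15), and his outer bound, all at equal rates. For example, take $X^1,X^2\in\{0,1\}$ and $Y=X^1X^2$. The results of Shannon, Schalkwijk, and Hekstra and Willems give, in bits,
$$R_{\rm non}\approx0.617,\qquad 0.630\le R_{\rm adap}\le0.647,\qquad R_{\rm free}\approx0.694 .$$

**Remark 2.** These gaps require several hypotheses. A single $\iota_j$ is maximized by holding $X^{-j}$ constant, which is a product law.

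For finite response sets, knowledge of $f$ is unnecessary.

**Proposition 2.2** (Unknown response distribution). Suppose the response set is finite. There is one sequence of procedures satisfying Assumption 2, with one sequence of ART statistics, such that $\mathbb P_f(\max_jp_j\le e^{-nr})\to1$ for every strictly positive $f$ and every $r<R_{\rm adap}(f)$.

## 3 Multiple Testing in the Normal Means Model

### 3.1 Setting and Power Results

Arrange the arms in a factorial layout in which every factor has at least two levels, including $0$ and $1$. As in Ham and Qiu, exactly one arm carries a signal:
$$Y\mid X=x\ \sim\ \mathcal N\big(h\,\mathbb 1\{x=(0,\dots,0)\},\,1\big),\qquad h>0 .$$
All $d$ hypotheses are false.

**Theorem 3.1** (Normal means model). For every $d$, we have $R_{\rm non}\le h^2/(2ed)$ and $R_{\rm free}\le h^2/(2d)$. For fixed $h$, as $d\to\infty$,
$$R_{\rm non}\sim\frac{h^2}{2ed},\qquad R_{\rm adap}\sim R_{\rm free}\sim\frac{h^2}{2d}.$$

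### 3.2 Why Adapting Helps

Evidence about factor $j$ accrues mainly when $j$ is the only factor away from $0$. With rare independent departures, exactly one factor departs at most about $1/e$ of the time, as in slotted ALOHA (Roberts, 1975).

The adaptive procedure runs a bounded number of short trials in which departures are very rare. It then repeats the first configuration whose response dropped. That configuration usually contains a single departure, and the responses do not reveal which factor made it. The departure therefore remains an event of probability $O(1/d)$ under resampling. It can be confirmed at the full rate $h^2/2$ for about $2\log d/h^2$ samples, which makes the cost of the trials negligible.

## 4 Multiple Testing in Conjoint Studies

### 4.1 Setting and the Adaptive Procedure

Let $\sigma(s)=1/(1+e^{-s})$, and consider a binary response with
$$\mathbb P(Y=1\mid X)=\sigma(S),\qquad S=\sum_{j=1}^dU^j,\qquad U^j=\beta_j(X^j).$$
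Fix $K\ge2$, $\delta>0$ and $B\ge1$. We assume that the set of values of $\beta_j$ is $b\mathcal V_j$, where:

- $\mathcal V_j\subset[-1,1]$ has $K$ elements, contains $\pm1$ and sums to zero;
- distinct elements of $\mathcal V_j$ differ by at least $\delta$;
- the effect size $b=b_d$ satisfies $d^{-1/2}\le b\le B$.

In a forced-choice design, a level is a left–right pair, and the absence of profile order effects makes $\mathcal V_j$ symmetric. The main-effects simulation of Ham and Qiu has $\mathcal V_j=\{-1,0,1\}$.

Our procedure sets aside a few *helper* factors, whose levels are deterministic functions of past responses. To *probe* a number $s$ is to take a sample with the helpers' effects set to $\pm b$ so that their total is within $b$ of $-s$.

**Algorithm 1** (Draw, center, hold). Split the factors into $g=\lceil\log d\rceil$ groups of size at least $\lfloor d/g\rfloor$. Put $L=b\sqrt d\log d$ and $w=B+1+2\log\log d$. One block runs as follows, with one group as helpers.

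1. *Draw.* Every other factor draws its effect uniformly from $b\mathcal V_j$ and keeps it throughout the block.
2. *Bisect.* Start from $[-L,L]$. Repeat $\lceil\log_2 (2L)\rceil$ times: probe the midpoint, then keep the upper half if $Y=1$ and the lower half otherwise. Let $s_0$ be the midpoint of the final interval.
3. *Refine.* Probe each point of $s_0+w^{-1}\mathbb Z$ within distance $w$ of $s_0$, $\lceil\sqrt{\log d}\,\rceil$ times. Let $s_1$ be a point whose response frequency is closest to $1/2$.
4. *Hold.* Probe $s_1$ for $N=\lceil\sqrt{\log d}/b\rceil$ samples.

The *binary version* draws uniformly from $\{\pm b\}$ in step 1. Both versions satisfy Assumption 2.

### 4.2 Power Results

**Theorem 4.1** (Conjoint model). As $d\to\infty$,
$$R_{\rm non}\asymp\frac b{\sqrt d},\qquad R_{\rm adap}\asymp\min\Big\{b^2,\frac1{\log d}\Big\},\qquad R_{\rm free}\asymp b^2 .$$
Moreover:

(a) If $b^2\log d\to0$, then $R_{\rm adap}\sim R_{\rm free}\sim b^2/8$.

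(b) If $b^2\log d\to\infty$, and in particular if $b$ is fixed, then $R_{\rm adap}\sim 2\log K/\log_2d$.

The upper bound in (b) holds at every sample size.

**Theorem 4.2** (A limit on all adaptive procedures). For $d\ge d_0(B)$ there is $\varepsilon_d=O(\log\log d/\log d)$ such that every procedure $A$ of length $n$ satisfying Assumption 2 has
$$\frac1d\sum_jI_j(A)\le(1+\varepsilon_d)\,\frac{2n\log K}{\log_2d}.$$
Consequently, if the $d$ ARTs at level $\alpha$ have average power $\omega$, with any statistics, then
$$n\ \ge\ \frac{\log_2d}{2(1+\varepsilon_d)}\cdot\frac{\omega\log(1/\alpha)-\log2}{\log K}.$$

Even level $0.05$ and power $0.8$ therefore require $n\to\infty$ as $d\to\infty$. At vanishing levels, such as the Bonferroni level, the constant is sharp.

**Corollary 4.3** (Sharp sample size). Let $f$ be known, let $b^2\log d\to\infty$, and let $\alpha=\alpha_d\to0$ at any speed. Take $n\sim c\,\log_2d\,\log_K(1/\alpha)$. Under Assumption 2, the average power of the $d$ ARTs can tend to one if $c>1/2$ and cannot if $c<1/2$.

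### 4.3 Why Adapting Helps, and Why It Stops Helping

A fresh draw offers each factor $\log K$ units of evidence. It also moves $S$ by about $b\sqrt d$, into a region where the response ignores any single factor. Bringing $S$ back takes about $\frac12\log_2d$ binary responses, and this one search serves all the factors.

Collecting the evidence then takes of order $1/b^2$ samples. For small effects the search is negligible. For large effects it dominates, which is why $b$ is absent from the limit in Theorem 4.1(b). Theorem 4.2 shows that partial redraws, overlapping searches and reuse of earlier searches cannot lower its cost to first order.

## 5 Concluding Remarks

Under Assumption 2, adapting has a use besides learning the response distribution: it coordinates the factors. Asymptotically, this recovers the entire cost of separate randomization in the normal means model and for weak logistic effects. For fixed logistic effects it reduces the cost from order $\sqrt d$ to order $\log d$, and no further. Joint randomization removes the rest, and the CRT remains valid for every factor under joint *iid* sampling.

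The error terms decay slowly, so the constants should not be used as sample size formulas for a dozen factors. We have not determined the constant in $R_{\rm adap}$ when $b^2\log d$ has a finite positive limit. By Remark 1, an exact evaluation for every $f$ would include the capacity problem for the binary multiplying channel.

## Appendix A: Proofs of the Results in Section 2

We first record three inequalities. The binary entropy satisfies $H_2(u)\le\min\{\log2,\ u\log(e/u)\}$. If an event has probability $u$ under $P$ and at most $\alpha$ under $Q$, data processing gives
$$\mathrm{KL}(P\|Q)\ge u\log(1/\alpha)-H_2(u).\tag{1}$$

Given a procedure $A$ satisfying Assumption 2, let $P$ be the law of $(M,\mathbf Y)$, where $M=(M_1,\dots,M_d)$. Let $Q_j$ be the product of the laws of $M_j$ and $(M_{-j},\mathbf Y)$. Under both, $\mathbf X$ is computed from $(M,\mathbf Y)$. The seeds are independent, so $\mathrm{KL}(P\|Q_j)=I_j(A)$.

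Under $Q_j$, the observed and resampled $\mathbf X^j$ are *iid* given $(M_{-j},\mathbf Y)$. Hence $Q_j(p_j\le\alpha)\le\alpha$, and
$$I_j(A)\ge\mathbb P_f(p_j\le\alpha)\log(1/\alpha)-\log2.\tag{2}$$

Finally, $X_t^{-j}$ is a function of $(M_{-j},Y_{1:t-1})$, and $Y_t$ depends on $(M,Y_{1:t-1})$ only through $X_t$. With $\pi_t$ the marginal law of $X_t$, it follows that
$$I_j(A)=\sum_tI(M_j;Y_t\mid M_{-j},Y_{1:t-1})\le\sum_tI(M,Y_{1:t-1};Y_t\mid X_t^{-j})=\sum_t\iota_j(\pi_t).\tag{3}$$

**Proof of Theorem 2.1.** *Upper bounds.* For $R_{\rm adap}$, apply (2) with $\alpha=e^{-nr}$. For $R_{\rm non}$, use (3) as well, noting that every $\pi_t$ is then a product law.

For $R_{\rm free}$, take any procedure and put $\pi=n^{-1}\sum_t\pi_t$. Let $f_j(\cdot\mid x)$ be the law of $Y$ given $X^{-j}=x^{-j}$ when $X\sim\pi$, and a fixed law where this is undefined. Then $f_j$ satisfies $H_0^j$. By the chain rule, the divergence between the laws of the data under $f$ and $f_j$ is
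$$\sum_t\mathbb E_f\,\mathrm{KL}\big(f(\cdot\mid X_t)\,\|\,f_j(\cdot\mid X_t)\big)=n\,\iota_j(\pi).$$
Apply (1) to the event $\{p_j\le e^{-nr}\}$.

*Lower bounds.* Repeat a block $A$ independently $\lfloor n/|A|\rfloor$ times and ignore leftover samples. Let $\Lambda_i$ be the product of $f(Y_t\mid X_t)$ over block $i$. Let $\bar\Lambda_{ij}$ be its average when that block's $M_j$ is redrawn with the responses fixed. These are the densities of the block's responses given $M$ and given $M_{-j}$, respectively.

For the statistic $\prod_i\Lambda_i$, Markov's inequality gives
$$-\log p_j\ge\sum_i\log(\Lambda_i/\bar\Lambda_{ij}).\tag{4}$$
The summands are *iid* with finite mean $I_j(A)$, so the law of large numbers gives the formula for $R_{\rm adap}$.

A block of independent samples with product laws $\pi_t$ has $I_j=\sum_t\iota_j(\pi_t)$. Averages of this form approximate the vector $(\int\iota_j\,d\nu)_j$ for any $\nu$, which gives $R_{\rm non}$. For the CRT under $\pi$, (4) holds with blocks of length one and with $X^j$ redrawn from $\pi(\cdot\mid X^{-j})$. The mean is then $\iota_j(\pi)$, which gives $R_{\rm free}$. The maxima exist by continuity and compactness. ∎

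**Proof of Proposition 2.2.** Let $R_k(f)$ be the maximum of $\min_jI_j(A)/|A|$ over $|A|\le k$. Then $R_k\uparrow R_{\rm adap}$. The seed laws range over a compact set, so $R_k$ is uniformly continuous on $\mathcal F_k=\{f:f\ge1/k\}$.

Fix $k$ with $\mathcal F_k$ nonempty. Spend $\lceil\sqrt n\,\rceil$ samples cycling deterministically through all values of $X$. Let $\hat f$ be a point of $\mathcal F_k$ nearest to the observed frequencies. Then repeat a block attaining $R_k(\hat f)$, and use the $\hat f$-likelihood of these blocks as the statistic. Since $\hat f$ is a function of the responses alone, Assumption 2 holds.

Inequality (4) holds with $\hat f$ in place of $f$. Given the pilot, its summands are *iid* and bounded in absolute value by $k\log k$. Their mean under $f$ differs from their mean under $\hat f$ by $O_k(\|f-\hat f\|)$. Hence there is $n_k$ such that, for all $n\ge n_k$ and $f\in\mathcal F_k$,
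$$\mathbb P_f\Big(\max_jp_j\le e^{-n(R_k(f)-1/k)}\Big)\ge1-1/k.$$
Take $n_k$ strictly increasing, and at sample size $n$ use the largest $k$ with $n_k\le n$. ∎

## Appendix B: Proof of the Result in Section 3

**Proof of Theorem 3.1.** Put $D=h^2/2$. Let $J(\epsilon)$ be the mutual information between a normal observation of unit variance and its mean, when the mean is $0$ with probability $\epsilon$ and $h$ otherwise. Then
$$\iota_j(\pi)=\mathbb P(X^{-j}=0)\,J(\epsilon_j),\qquad\epsilon_j=\mathbb P(X^j\ne0\mid X^{-j}=0).$$

*Upper bounds.* Mutual information is at most the average divergence to any fixed output law. The choice $\mathcal N((1-\epsilon)h,1)$ gives $J(\epsilon)\le D\epsilon(1-\epsilon)$. So for every $\pi$,
$$\sum_j\iota_j(\pi)\le D\sum_j\mathbb P(j\text{ is the only nonzero factor})\le D.$$
For a product law, put $\lambda=\sum_j\epsilon_j$. Then $\sum_j\iota_j\le D\lambda\prod_j(1-\epsilon_j)\le D\lambda e^{-\lambda}\le D/e$. Both upper bounds follow from Theorem 2.1.

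*Non-adaptive lower bound.* As $\epsilon\to0$, lower semicontinuity of the divergence gives
$$J(\epsilon)\ge\epsilon\,\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\epsilon\mathcal N(0,1)+(1-\epsilon)\mathcal N(h,1)\big)\ge\epsilon(D-o(1)).$$
The product law with every $\epsilon_j=1/d$ therefore has $\iota_j\ge(1-o(1))D/(ed)$.

*Adaptive lower bound.* Fix $\eta\in(0,1/3)$. Choose integers $k$ and $m$, independent of $d$, with $e^{-\eta k}\le\eta$ and $ke^{-mh^2/8}\le\eta$.

A block begins with $k$ trials of $m$ samples each. In each trial, every factor independently takes level $1$ with probability $\eta/d$, takes level $0$ otherwise, and keeps that level for the trial. Select the first trial whose mean response is below $h/2$, and repeat its configuration for
$$N=\Big\lceil\frac{\log d}{(1-\eta)^2D}\Big\rceil$$
samples. If no trial is selected, use the zero configuration. The selection depends only on responses, so Assumption 2 holds.

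Let $G_j$ be the event that a trial is selected, that $j$ is its only nonzero factor, and that the last $N$ responses have mean at most $\eta h$.

The probability that some trial has a nonzero factor, and that the first such trial has exactly one, tends to
$$(1-e^{-\eta k})\frac{\eta}{e^\eta-1}\ge1-\tfrac32\eta .$$
The threshold $h/2$ misclassifies some trial with probability at most $\eta$. If the repeated configuration is nonzero, the final mean exceeds $\eta h$ with probability $o(1)$. The events $G_j$ are disjoint and equally likely, so $(1-3\eta)/d\le P(G_j)\le1/d$ for large $d$.

Under $Q_j$, the redrawn level of $j$ in the selected trial is nonzero with probability $\eta/d$, independently of $(M_{-j},\mathbf Y)$. Splitting according to the level that $j$ actually had gives
$$Q_j(G_j)\le\frac\eta d\Big(P(G_j)+e^{-N(1-\eta)^2D}\Big)\le d^{-2}.$$
By (1), $I_j\ge(1-3\eta)(\log d-O(1))/d$. Dividing by the block length $km+N$ yields
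$$\liminf_{d\to\infty}\,dR_{\rm adap}\ge(1-3\eta)(1-\eta)^2D.$$
Now let $\eta\to0$. ∎

## Appendix C: Proofs of the Results in Section 4

### C.1 Preliminary Estimates

The response depends on $X$ only through $U=(U^1,\dots,U^d)$. Hence $\iota_j\le I(U^j;Y\mid U^{-j})$, with equality if one level is used for each effect value, as in all our constructions.

By Taylor's theorem, the divergence between $\mathrm{Bernoulli}(\sigma(s))$ and $\mathrm{Bernoulli}(\sigma(s'))$ is $\frac12\sigma'(z)(s-s')^2$ for some $z$ between $s$ and $s'$. Also $\sigma'(z)\le\min\{1/4,e^{-|z|}\}$. Compare the law of $Y$ with $\mathrm{Bernoulli}(\sigma(S-U^j+a_j))$, where $a_j\in[-B,B]$ is any constant. For every law of $U$, this gives
$$I(U^j;Y\mid U^{-j})\le c_1\,\mathbb E\big[e^{-|S|}(U^j-a_j)^2\big],\qquad c_1=e^{2B}/2.\tag{5}$$
The same bound holds conditionally on each value of $U^{-j}$. Taking $a_j=0$ and using $\sigma'\le1/4$ instead gives
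$$\iota_j\le b^2/8.\tag{6}$$

In the other direction, suppose $S-U^j=s$ is given, and $U^j$ equals $b$ with probability $q$ and $-b$ otherwise. By Pinsker's inequality, the information in $Y$ about $U^j$ is at least
$$2q(1-q)\big(\sigma(s+b)-\sigma(s-b)\big)^2.\tag{7}$$

Finally, let the $U^j$ be independent with total variance $v>0$. By the Berry–Esseen theorem (Shevtsova, 2010), the distribution function of $S$ is uniformly within $v^{-3/2}\sum_j\mathbb E|U^j-\mathbb EU^j|^3\le2B/\sqrt v$ of the normal one with the same mean and variance. Hence, for all $z\ge0$,
$$\mathbb P(|S|\le z)\le(z+4B)/\sqrt v.\tag{8}$$

### C.2 The Upper Bound for Adaptive Procedures

The next lemma says that whenever a sample is informative about many factors, one can reveal something that uses up a proportionate amount of the dependence among them.

**Lemma C.1.** Let $d\ge d_0(B)$, $\ell=\log d$ and
$$\tau=\frac{(1+1/\ell)\,d\log K}{\ell/2-7\log\ell}.$$
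For every law of $U$ there is a function $O$ of $U$ such that
$$\sum_jI(U^j;O,Y\mid U^{-j})\le\tau\Delta+\frac d{\ell^2},\qquad\text{where }\ \Delta=\sum_jI(U^j;O)-H(O).$$

**Proof.** If $\sum_jI(U^j;Y\mid U^{-j})\le d/\ell^2$, take $O$ constant. Assume from now on that the sum is larger.

*Step 1: choosing a window.* For $z\ge\ell$, let $E=\{|S|\le z\}$ and $\rho=\mathbb P(E)$. Off $E$ we have $e^{-|S|}\le1/d$, so (5) forces $\rho>0$. Put $v=\sum_j\mathrm{Var}(U^j\mid E)$. Summing (5) with $a_j=\mathbb E[U^j\mid E]$ gives
$$d/\ell^2<c_1(\rho v+4B^2).$$
For large $d$ this implies $\rho v\ge B^2d/\ell^3$. Since $v\le B^2d$, $\rho\le1$ and $B\ge1$,
$$\rho\ge\ell^{-3},\qquad v\ge d\,\ell^{-3}.\tag{9}$$

Because $(1+1/\ell)^{\ell^2}\ell^{-3}>1$, some $z=\ell+2Bi$ with integer $0\le i\le\ell^2$ satisfies
$$\mathbb P(|S|\le z+2B)\le(1+1/\ell)\,\mathbb P(|S|\le z).$$
Fix this $z$. Let $O=U$ on $E$, and let $O$ be a blank symbol off $E$.

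*Step 2: the information revealed.* The event $\{|S-U^j|\le z+B\}$ is determined by $U^{-j}$ and has probability at most $(1+1/\ell)\rho$. On this event, the conditional information about $U^j$ is at most $\log K$.

Off this event, $|S|>z$ for every value of $U^j$. So $O$ is blank, and (5) with $a_j=0$ bounds the conditional information by $c_1B^2/d$. Therefore
$$\sum_jI(U^j;O,Y\mid U^{-j})\le(1+1/\ell)\,\rho\,d\log K+c_1B^2.\tag{10}$$

*Step 3: the dependence used up.* Write $H(\cdot\mid E)$ for entropy conditional on the event $E$. Since $O$ determines whether $E$ occurs,
$$H(O)=H_2(\rho)+\rho H(U\mid E),\qquad I(U^j;O)\ge\rho H(U^j\mid E).$$
Let $\mu$ be the product of the marginals of the law of $U$ given $E$. That conditional law is supported on $\{|S|\le z\}$, so data processing and (8) give
$$\sum_jH(U^j\mid E)-H(U\mid E)=\mathrm{KL}\big(\mathrm{law}(U\mid E)\,\|\,\mu\big)\ge\log\frac1{\mu(|S|\le z)}\ge\log\frac{\sqrt v}{z+4B}.$$
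Now use (9), $z\le\ell+2B\ell^2$ and $H_2(\rho)\le\rho\log(e/\rho)$. For large $d$,
$$\Delta\ge\rho\Big(\frac\ell2-\frac32\log\ell-2\log\ell-3\log\ell-O_B(1)\Big)\ge\rho\Big(\frac\ell2-7\log\ell\Big).$$
Combining this with (10) and $c_1B^2\le d/\ell^2$ proves the lemma. ∎

**Proof of Theorem 4.2.** Take finite-valued seeds. We construct a record $F_t$ that is used only in the analysis. Let $F_0$ be empty. Given $F_{t-1}$, let $O_t$ be the function of $U_t$ that Lemma C.1 supplies for the conditional law of $U_t$. Put $F_t=(F_{t-1},O_t,Y_t)$.

Given $F_{t-1}$, each $U_t^j$ is a function of $M_j$, and $(O_t,Y_t)$ depends on $M$ only through $U_t$. Write
$$\Delta_t=\sum_jI(U_t^j;O_t\mid F_{t-1})-H(O_t\mid F_{t-1}).$$
The argument for (3), applied conditionally on $F_{t-1}$, gives
$$I_j(A)\le I(M_j;F_n\mid M_{-j})=\sum_tI(M_j;O_t,Y_t\mid M_{-j},F_{t-1})\le\sum_tI(U_t^j;O_t,Y_t\mid U_t^{-j},F_{t-1}).$$
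By Lemma C.1,
$$\sum_jI_j(A)\le\tau\sum_t\Delta_t+nd/\ell^2.\tag{11}$$

To bound $\sum_t\Delta_t$, consider the total correlation $C(F)=\sum_jH(M_j\mid F)-H(M\mid F)$. It is nonnegative, and $C(F_0)=0$ because the seeds are independent. For any variable $W$,
$$C(F,W)-C(F)=I(M;W\mid F)-\sum_jI(M_j;W\mid F).$$
Appending $O_t$ to $F_{t-1}$ gives an increment of at most $-\Delta_t$, since $I(M_j;O_t\mid F_{t-1})\ge I(U^j_t;O_t\mid F_{t-1})$. Appending the binary variable $Y_t$ then gives an increment of at most $\log2$. Hence
$$0\le C(F_n)\le n\log2-\sum_t\Delta_t .$$

Substituting in (11) gives $d^{-1}\sum_jI_j(A)\le n\big((\tau/d)\log2+\ell^{-2}\big)$, which is the first claim. The second follows by averaging (2) over $j$. ∎

### C.3 Analysis of Algorithm 1

**Lemma C.2** (Centering). In either version of Algorithm 1, steps 2 and 3 use at most $(\frac12+o(1))\log_2d$ samples. With probability tending to one, $|S|\le b+o(1)$ during step 4.

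**Proof.** The number of samples is $\lceil\log_2(2L)\rceil+O(w^2\sqrt{\log d})$, which gives the first claim. For large $d$, every probed point has absolute value at most $L+w\le2L\le b\lfloor d/g\rfloor$. The helpers can therefore carry out every probe.

Let $S_0$ be the sum of the drawn effects. By Chebyshev's inequality, $\mathbb P(|S_0|>L)\le(\log d)^{-2}$. Represent each response as $\mathbb 1\{S+\xi>0\}$ with independent standard logistic variables $\xi$. We have $\mathbb P(|\xi|>2\log\log d)\le2(\log d)^{-2}$. So with probability tending to one, $|S_0|\le L$ and every $\xi$ in step 2 satisfies $|\xi|\le2\log\log d$.

On this event, a response of $1$ at $s$ implies $S_0\ge s-(w-1)$, and a response of $0$ implies $S_0\le s+(w-1)$. Thus $S_0$ is within $w-1$ of the final interval, which has length at most one. Some point probed in step 3 is therefore within $1/w$ of $S_0$, and there $|S|\le b+1/w$.

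By Hoeffding's inequality, with probability tending to one all $O(w^2)$ frequencies in step 3 are within $\gamma=(\log d)^{-1/8}$ of their means. At $s_1$ we then have $\sigma(|S|)\le\sigma(b+1/w)+2\gamma$. Since $b\le B$, this gives $|S|\le b+o(1)$. ∎

**Proof of Theorem 4.1.** We use Theorem 2.1 throughout.

*The non-adaptive exponent.* Take a product law with total variance $v>0$; if $v=0$, every $\iota_j$ vanishes. By (8),
$$\mathbb Ee^{-|S|}=\int_0^\infty e^{-z}\,\mathbb P(|S|\le z)\,dz\le(1+4B)/\sqrt v.$$
The ratio of $e^{-|S|}$ to $e^{-|S-U^j|}$ lies in $[e^{-B},e^B]$, and $S-U^j$ is independent of $U^j$. So (5) with $a_j=\mathbb EU^j$ gives
$$\sum_j\iota_j\le c_1e^{2B}\,v\,\mathbb Ee^{-|S|}=O(\sqrt v)=O(b\sqrt d).$$

For the lower bound, let the $U^j$ be independent and uniform on $\{\pm b\}$. For $k\ge1$, a simple random walk of $m$ steps ends in $[-k,k]$ with probability of order $\min\{1,k/\sqrt m\}$. Hence $\{|S-U^j|\le B\}$ and $\{|S|\le2B\}$ both have probability of order $1/(b\sqrt d)$. On the first event, (7) is of order $b^2$. This proves $R_{\rm non}\asymp b/\sqrt d$.

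*The unrestricted exponent.* Condition the same law on $\{|S|\le2B\}$. The event $\{|S-U^j|\le B\}$ now has probability bounded away from zero, and on it $U^j$ is still uniform given $U^{-j}$. By (6) and (7), $R_{\rm free}\asymp b^2$ and $R_{\rm free}\le b^2/8$.

*The adaptive exponent.* All the upper bounds follow from (6) and Theorem 4.2. For the lower bounds, concatenate $g$ independent blocks, with each group helping once. Information adds over blocks, and each factor is drawn in $g-1$ of them. Since $g\to\infty$, it suffices to bound $I_j$ for a drawn factor in one block. In step 4, the number $s=S-U^j$ is a function of $M_{-j}$ and the earlier responses.

*Case 1: $b^2\log d\to\infty$.* Here $N=o(\log d)$ and $b^2N\to\infty$. Let $\hat S$ be the logit of the response frequency in step 4. By Lemma C.2, $S$ is bounded with probability tending to one, so
$$\hat S-S=O_P(N^{-1/2})=o_P(b).$$
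Let $\hat U^j$ be the point of $b\mathcal V_j$ nearest to $\hat S-s$. These points are at least $b\delta$ apart, so $\mathbb P(\hat U^j=U^j)\to1$ uniformly in $j$. Fano's inequality gives $I_j\ge(1-o(1))\log K$. The block has length at most $(\frac12+o(1))\log_2d$, which proves (b).

*Case 2: $b^2\log d\to0$.* Use the binary version. The block has length $(1+o(1))N$, and $b^2N\to0$. By (3) and (6), $I_j\to0$.

Put $q_t=\mathbb P(U^j=b\mid M_{-j},Y_{1:t-1})$. Pinsker's inequality gives $2\,\mathbb E(q_t-\frac12)^2\le I_j$, so $q_t\to\frac12$ in probability, uniformly in $t$. Also $s\to0$ in probability, by Lemma C.2. By (7), each time $t$ in step 4 contributes at least
$$2\,\mathbb E\Big[q_t(1-q_t)\big(\sigma(s+b)-\sigma(s-b)\big)^2\Big]=(1-o(1))\,\frac{b^2}8$$
to the first sum in (3), uniformly in $t$. This proves (a).

*Case 3: $b^2\log d\to\lambda\in(0,\infty)$.* Use the binary version again. The block has length $O(\log d)$, and $b\sqrt N\to\lambda^{1/4}$. Guess the sign of $U^j$ by comparing the frequency in step 4 with $\frac12(\sigma(s+b)+\sigma(s-b))$. By Lemma C.2 and the central limit theorem, the guess is correct with probability tending to $\mathbb P(\mathcal N(0,1)\le\lambda^{1/4}/2)>\frac12$. Fano's inequality then bounds $I_j$ away from zero.

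Every subsequence has a further subsequence in one of the three cases, so $R_{\rm adap}\asymp\min\{b^2,1/\log d\}$. ∎

**Proof of Corollary 4.3.** The claim for $c<1/2$ follows from Theorem 4.2.

For $c>1/2$, fix $\kappa\in(1,2c)$. For large $d$, the budget allows $m=\lceil\kappa\log_K(1/\alpha)\rceil$ blocks. Use the same $o(d)$ helpers in all of them. For any other factor $j$, let $T_j$ count the blocks in which $\hat U^j=U^j$.

Since $\hat U^j$ depends only on $(\mathbf X^{-j},\mathbf Y)$, the resampled $T_j$ is $\mathrm{Binomial}(m,1/K)$. By Case 1 and Markov's inequality, the observed $T_j$ is $m-o_P(m)$, uniformly in $j$. Therefore
$$p_j\le\binom m{T_j}K^{-T_j}=K^{-m(1-o_P(1))},$$
which is at most $\alpha$ with probability tending to one. ∎
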